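# Optimal portfolios with a loan dependent credit spread and wealth dependent risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A credit spread which depends on the size of the loan typically makes the drift of wealth a non-concave, and possibly discontinuous, function of the portfolio. Krekel (2002) solved the resulting portfolio problem for logarithmic and power utility. In the same market, with a non-zero risk premium, we treat every bounded, non-negative, lower semicontinuous spread and every utility function whose relative risk aversion is bounded, bounded away from zero and monotone on each of finitely many intervals. We prove that an optimal control exists in the filtration of the stock prices. It is the static maximiser evaluated at the relative risk aversion of the value function. It is unique, except when risk aversion is constant and the static problem has several maximisers. If the interest rate also depends on the composition of the portfolio, existence can fail even for smooth data.

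## 1 Introduction

Krekel (2002) modified Merton's portfolio problem by letting the interest rate depend on the fraction of wealth held in stocks. For logarithmic and power utility he showed that a constant control is optimal, and he computed it for step functions and polygons. With any other utility function the investor's risk aversion moves with wealth. The desired leverage then jumps whenever a different tier of the loan becomes the best one. A candidate for the optimal wealth process must therefore solve a stochastic differential equation whose volatility is discontinuous along unknown moving curves. Such an equation need not have a solution adapted to the stock prices.

Convex duality handles general utility functions when the drift is concave in the portfolio, see Cvitanić and Karatzas (1992) and Cuoco and Cvitanić (1998). Apart from a single jump at full investment, none of Krekel's non-constant rates has this property. Hu, Imkeller and Müller (2005) and Nutz (2012) allow non-convex constraints, but rely on the scaling of exponential, power or logarithmic utility.

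The parabolic equation for risk aversion is studied by Kilianová and Ševčovič (2013), and for non-convex decision sets by Udeani and Ševčovič (2021). The closest control result we know is due to Miao (2026). For finitely many actions and a convex terminal cost with a monotone derivative ratio, it gives ordered thresholds and an optimal control in the weak formulation, where the probability space may be chosen freely. Strong solutions of feedback equations are obtained by Chassagneux, Crépey, Loeper and Ruelland (2026) for twice differentiable Hamiltonians, and by Sekine and Wunsch (2026) for one threshold which does not move.

Our main result, Theorem 2, gives existence on the original Brownian filtration and decides uniqueness, under assumptions (U) and (S) below. Risk aversion need only be piecewise monotone, so switching curves can meet and disappear, and the feedback may have infinitely many jumps. The main new step is a uniform bound on the variation of the level curves of risk aversion, up to the points where two of them meet. Theorem 3 shows that existence can fail when the rate depends on more than the size of the loan.

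## 2 Model

Let $W$ be an $n$-dimensional Brownian motion with its augmented natural filtration. The stocks have a constant drift vector $b$ and a constant invertible volatility matrix $\sigma$. Put $\Sigma=\sigma\sigma'$ and $\mathbf 1=(1,\dots,1)'$. The interest rate is a bounded Borel function $r(u)$ of the vector $u$ of fractions of wealth held in the stocks. We always assume that
$$g(u)=r(u)(1-u'\mathbf 1)+u'b$$
is upper semicontinuous. Wealth follows
$$dX(t)=X(t)\big[g(\pi(t))\,dt+\pi(t)'\sigma\,dW(t)\big],\qquad X(0)=x_0>0. \tag{1}$$
A control $\pi$ is admissible if it is progressively measurable, $\int_0^T|\pi|^2dt<\infty$ almost surely and $E\,U(X(T))^-<\infty$. Controls which agree $dt\otimes dP$-almost everywhere are identified. The problem is
$$\max_\pi\;E\,U(X(T)). \tag{2}$$

We make the following assumption on the utility function throughout.

**(U)** The function $U$ is $C^1$ on $(0,\infty)$, and $U'$ is positive and locally absolutely continuous. The relative risk aversion $R_U(x)=-xU''(x)/U'(x)$ has a version with values in a compact interval $J=[\theta_-,\theta_+]\subset(0,\infty)$ which is monotone on each interval of a finite partition of $(0,\infty)$.

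This includes logarithmic and power utility and their finite positive combinations. It also allows hump-shaped and discontinuous risk aversion. Under (U) all bounded controls are admissible.

Let
$$u_0=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad \bar b=u_0'b,\qquad \bar\sigma^2=u_0'\Sigma u_0,\qquad u_1=\Sigma^{-1}(b-\bar b\mathbf 1).$$
Thus $u_0$ is the minimum variance portfolio, and $u_1'\mathbf 1=0$. Loan dependent rates are described by the next assumption.

**(S)** We have $r(u)=\rho(u'\mathbf 1)$, and one of the following holds:

1. $\rho=\bar r$ on $(-\infty,1]$, $\rho\ge\bar r$ on $(1,\infty)$, and $b\ne\bar r\mathbf 1$;
2. $\rho$ is non-decreasing and $\rho(0)<\bar b$.

The first case contains every bounded, non-negative, lower semicontinuous spread, in particular Krekel's step functions and polygons. The second contains his logistic functions when $\rho(0)<\bar b$.

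For $\theta>0$ define
$$M^\theta(u)=g(u)-\tfrac12\theta\,u'\Sigma u,\qquad H(\theta)=\max_u M^\theta(u),\qquad \mathcal M(\theta)=\arg\max_u M^\theta(u). \tag{3}$$
Since $g$ is upper semicontinuous and grows at most linearly, the sets $\mathcal M(\theta)$ are non-empty, compact and uniformly bounded for $\theta\in J$. We call $\theta$ a *tie* if $\mathcal M(\theta)$ has more than one element. Several steps need only the following condition, which is implied by (S).

**(N)** $0\notin\mathcal M(\theta)$ for every $\theta>0$.

Section 3 constructs the value function. Section 4 contains the main theorem, Section 5 the counterexample, and Section 6 concludes. The letter $C$ denotes a constant which may change from line to line.

## 3 The Value Function

**Proposition 1: Structure of the maximisers**

*Assume (S). Then (N) holds and there are at most countably many ties. A maximiser of $M^\theta$ is*
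$$u^*(\theta)=\ell^*(\theta)u_0+\frac{u_1}{\theta},\qquad \ell^*(\theta)=\min\ \arg\max_{\ell\in\mathbb R}\Big\{\rho(\ell)(1-\ell)+\bar b\ell-\tfrac12\theta\bar\sigma^2\ell^2\Big\}. \tag{4}$$
*The function $u^*$ has bounded variation on $J$, and the convex hull of $u^*(J)$ has positive distance from $0$. If $\rho(0)<\bar b$, then $\ell^*$ is non-increasing and jumps exactly at the ties.*

**Proof:** Write $u=\ell u_0+z$ with $z'\mathbf 1=0$. Since $u_0'\Sigma z=0$, the function $M^\theta(u)$ is the sum of the bracket in (4) and $z'b-\frac12\theta z'\Sigma z$. The latter has the unique maximiser $u_1/\theta$.

Suppose $\rho(0)<\bar b$ and put $\varphi(\ell)=\rho(\ell)(1-\ell)+\bar b\ell$. In both cases of (S), $\varphi(\ell)-\varphi(0)$ is at most $(\bar b-\rho(0))\ell$ for $\ell\le0$, and at least this quantity for $0\le\ell\le1$. So every maximising $\ell$ is positive.

If $\ell_1,\ell_2$ are maximisers for $\theta_1<\theta_2$, adding the two optimality inequalities gives $(\theta_2-\theta_1)(\ell_1^2-\ell_2^2)\ge0$. Hence $\ell_1\ge\ell_2$. Thus $\ell^*$ is non-increasing and jumps at every tie. Conversely, its one-sided limits are maximisers by upper semicontinuity, so it jumps only at ties. Finally, $\mathbf 1'u^*\ge\ell^*(\theta_+)>0$ on $J$.

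There remains the first case of (S) with $\bar r\ge\bar b$. Here $g(u)\le\bar r+u'(b-\bar r\mathbf 1)$, with equality when $u'\mathbf 1\le1$. The Merton portfolio $\theta^{-1}\Sigma^{-1}(b-\bar r\mathbf 1)\neq0$ has non-positive sum. It is therefore the unique maximiser, and all claims follow. $\square$

We use three standard facts about equations
$$F_\tau=\operatorname{div}(a\nabla F+\beta F)+\tilde\beta\cdot\nabla F$$
with bounded measurable coefficients and uniformly positive definite $a$. See Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Chapter III), Aronson (1968) and Trudinger (1968).

- **(P1)** The $L^2$ norm of a weak solution on a cylinder controls its supremum norm, a Hölder norm and the $L^2$ norm of its gradient on any smaller interior cylinder.
- **(P2)** If a continuous non-negative weak supersolution on a cylinder with connected base vanishes at an interior point, it vanishes at all earlier times.
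- **(P3)** The Cauchy problem with bounded data has exactly one weak solution which is bounded on bounded time intervals. It has locally finite energy up to the initial time and takes its data in $L^2_{\rm loc}$.

We work in the variables $\tau=T-t$ and $y=\ln x$. The next construction is the Riccati transformation of Kilianová and Ševčovič (2013). We include the proof because we need specific regularity for non-differentiable $H$.

**Proposition 2: The equation for risk aversion**

*Assume (N). There are a continuous function $R:(0,\infty)\times\mathbb R\to J$ and a function $v\in C^{1,2}((0,\infty)\times\mathbb R)\cap C([0,\infty)\times\mathbb R)$ with the following properties.*

*(a) We have $v(0,y)=U(e^y)$, $v_y>0$ and*
$$v_{yy}=(1-R)v_y,\qquad v_\tau=H(R)v_y. \tag{5}$$
*Moreover $|\ln v_y(\tau,y)-\ln v_y(0,y)|\le C\sqrt\tau$ for $\tau\le T$.*

*(b) For $h=H(R)$, the derivative $h_y$ is continuous, and bounded when $\tau$ ranges over a compact subset of $(0,\infty)$. Also $h_\tau,h_{yy}\in L^2_{\rm loc}$. There are bounded Borel functions $A,B$ with $\inf A>0$ such that*
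$$h_\tau=A(h)h_{yy}+B(h)h_y\quad\text{a.e.},\qquad R_\tau=(A(h)R_y)_y+B(h)R_y\quad\text{weakly}. \tag{6}$$

**Proof:** The function $H$ is convex, and $-\frac12u'\Sigma u$ is a subgradient at $\theta$ for each $u\in\mathcal M(\theta)$. By (N) it is strictly decreasing on $(0,\infty)$. Hence all its subgradients on $J$ lie in an interval $[-\Lambda,-\lambda]$ with $\lambda>0$. For this proof, extend $H|_J$ to a convex function on $\mathbb R$ with slopes in that interval. Let $H_k$ be mollifications of it.

Choose smooth $J$-valued functions $R_0^k$, constant near $\pm\infty$, which converge to $R_U(e^y)$ in $L^1_{\rm loc}$. We do this by sampling on finer and wider finite grids and interpolating monotonically. By (U), the number of sign changes of $(R^k_0)'$ is then bounded by some $N$ independent of $k$.

The problem
$$R^k_\tau+h^k_{yy}+\big((1-R^k)h^k\big)_y=0,\qquad h^k=H_k(R^k),\qquad R^k(0,\cdot)=R_0^k \tag{7}$$
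is uniformly parabolic with smooth data. It has a smooth solution whose first derivatives are bounded on bounded time intervals, and its values lie in $J$. This follows from Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Theorem V.8.1) and the maximum principle, after cutting off the first order term outside $J$.

Put $\Theta_k=H_k^{-1}$. Then $R^k,h^k$ satisfy (6) with
$$A_k=-1/\Theta_k'\in[\lambda,\Lambda],\qquad B_k(c)=c+(1-\Theta_k(c))A_k(c).$$
Apply (P1) first to $R^k$. Then apply it to $f=h^k_y$, which solves $f_\tau=(A_k(h^k)f_y+B_k(h^k)f)_y$. For positive times we obtain local Hölder bounds for $R^k$ and $h^k_y$, and local $L^2$ bounds for $h^k_{yy}$ and $h^k_\tau$. They are uniform in $k$ and under translations in $y$.

A subsequence converges to a solution $R$, $h=H(R)$ of the equation in (7), with $h^k_y\to h_y$ locally uniformly. Let $\Theta=H^{-1}$ and define $A,B$ on $H(J)$ as above, using the right derivative of $\Theta$. The Sobolev chain rule gives (6), since the derivatives of $h$ vanish almost everywhere on the countably many level sets where $\Theta$ has a kink. This proves (b).

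Now set
$$w^k=\ln U'(1)+\int_0^y(1-R_0^k)\,dy'+\int_0^\tau\big(h^k_y+(1-R^k)h^k\big)\,ds,$$
$$v^k=U(1)+\int_0^ye^{w^k(0,y')}\,dy'+\int_0^\tau e^{w^k}h^k\,ds.$$
Equation (7) gives $w^k_y=1-R^k$. It follows that $v^k_y=e^{w^k}$ and $v^k_\tau=h^kv^k_y$.

The average of $w^k$ over $[y,y+\varepsilon]$ differs from $w^k(\tau,y)$ by at most $C\varepsilon$, and its time derivative is bounded by $C(1+1/\varepsilon)$. Taking $\varepsilon=|\tau-s|^{1/2}$ yields $|w^k(\tau,y)-w^k(s,y)|\le C|\tau-s|^{1/2}$ on bounded time intervals. Along a further subsequence, $w^k$ and $v^k$ converge locally uniformly on $[0,\infty)\times\mathbb R$. The limit satisfies (a). $\square$

**Theorem 1: Verification**

*Assume (U) and (N). The value function of (2) is $V(t,x)=v(T-t,\ln x)$. For $t<T$ it is $C^{1,2}$, with relative risk aversion*
$$R_V(t,x):=-\frac{xV_{xx}}{V_x}=R(T-t,\ln x)\in J.$$
*An admissible control is optimal if and only if*
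$$\pi(t)\in\mathcal M\big(R_V(t,X(t))\big)\qquad dt\otimes dP\text{-a.e.} \tag{8}$$

**Proof:** It suffices to consider initial time $0$. Define $V$ by the formula and let $\Delta=H(R_V)-M^{R_V}(\pi)\ge0$, evaluated along the wealth process. By (5) and Itô's formula,
$$dV(t,X(t))=v_y\big[-\Delta\,dt+\pi'\sigma\,dW\big].$$
Both $|v|$ and $v_y$ are at most $Ce^{C|y|}$ for $\tau\le T$. So for bounded $\pi$,
$$E\,V(t,X(t))=V(0,x_0)-E\int_0^tv_y\Delta\,ds,\qquad t\le T. \tag{9}$$
This holds in any filtration for which $W$ is a Brownian motion.

Let $\pi$ be any admissible control. Since $M^{1/2}$ is bounded above, $e^{-Ct}\sqrt{X(t)}$ is a supermartingale. By Markov's inequality there is a constant $K\geq1$ such that $P(X(T)\le KX(S)\mid\mathcal F_S)\ge\frac12$ for all stopping times $S\le T$.

For each fixed $L\ge1$ we have $U'(x)\le L^{\theta_+}U'(Lx)$, and integration gives $U(x)^-\le C(1+U(Lx)^-)$. Also $|v_\tau|\le Cv_y$ implies $V(t,x)\ge U(e^{-CT}x)$. Together these give
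$$V(S,X(S))^-\le C\big(1+U(KX(S))^-\big)\le C\big(1+E[U(X(T))^-\mid\mathcal F_S]\big).$$
The negative parts on the left are therefore uniformly integrable. Localisation and Fatou's lemma yield
$$E\,U(X(T))+E\int_0^Tv_y\Delta\,dt\le V(0,x_0). \tag{10}$$

To see that $V(0,x_0)$ is the supremum, take finite grids of $[0,T]$ and $J$. On $[t_j,t_{j+1})$ use a fixed element of $\mathcal M(\theta_j)$, where $\theta_j$ is a grid point nearest to $R_V(t_j,X(t_j))$. These controls are uniformly bounded, and $\Delta\le C|R_V(t,X(t))-\theta_j|$. As the meshes tend to zero, $\Delta\to0$ in probability for each $t<T$, by continuity of $R_V$. The moment bounds and (9) show that the expected utilities tend to $V(0,x_0)$.

Now (10) shows that (8) is necessary. A control satisfying (8) is bounded, so (9) shows that it is optimal. $\square$

## 4 The Optimal Control

Theorem 1 does not yet provide a control which satisfies (8). For loan dependent rates there is one.

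**Theorem 2: Optimal portfolios with wealth dependent risk aversion**

*Assume (U) and (S), and let $u^*$ be given by (4). For all $T>0$ and $x_0>0$ the following hold.*

1. *Equation (1) with the feedback*
$$\pi^*(t)=u^*\big(R_V(t,X(t))\big) \tag{11}$$
*has a pathwise unique strong solution. The control $\pi^*$ is bounded, adapted to the Brownian filtration and optimal.*
2. *If $R_U$ is not almost everywhere constant, $\pi^*$ is the only optimal control.*
3. *If $R_U=\theta$ almost everywhere, the optimal controls are exactly the progressively measurable processes with values in $\mathcal M(\theta)$. So uniqueness fails precisely when $\theta$ is a tie.*

If $R_U\equiv\theta$, we may take $J=\{\theta\}$. Then (11) is Krekel's constant control, and parts 1 and 3 follow from Theorem 1. **From now on $R_U$ is not almost everywhere constant.** Sections 4.1 and 4.2 use only (U) and (N).

### 4.1 Turning points

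We need a Sturm-type bound for data with finitely many sign changes. The proof uses the determinant of Karlin and McGregor (1959).

**Lemma 1: Counting zeros**

*Let $f$ be a continuous weak solution of $f_\tau=(af_y+\beta f)_y$ on $[s,\infty)\times\mathbb R$ in the class of (P3). If $f(s,\cdot)\not\equiv0$ has exactly $m<\infty$ sign changes, then $f(\tau,\cdot)$ has at most $m$ zeros for every $\tau>s$.*

**Proof:** Split $\mathbb R$ into consecutive intervals $I_0,\dots,I_m$ on which $f(s,\cdot)$ has alternating weak signs and does not vanish identically. Let $f_j$ be the solution with data $|f(s,\cdot)|1_{I_j}$. By uniqueness, $f=\pm\sum_j(-1)^jf_j$. Define
$$F(\tau,y_0,\dots,y_m)=\det\big[f_j(\tau,y_i)\big]_{i,j=0}^m .$$
Each term of the determinant is a product of solutions in separate variables. Hence $F$ is a weak solution of
$$F_\tau=\sum_{i=0}^m\partial_{y_i}\big(a(\tau,y_i)F_{y_i}+\beta(\tau,y_i)F\big),$$
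and it is bounded on bounded time intervals.

The function $F$ vanishes on the boundary of the connected set $G=\{y_0<\dots<y_m\}$. On $G$ its initial value is $\prod_if_i(s,y_i)$, which is non-negative and not almost everywhere zero. Testing the equation with $F^-1_Ge^{-|y|}$ gives
$$\frac d{d\tau}\int_G(F^-)^2e^{-|y|}\,dy\le C\int_G(F^-)^2e^{-|y|}\,dy.$$
So $F\ge0$ on $G$, and (P2) gives $F>0$ on $G$ for $\tau>s$. Consequently no non-trivial combination of the $f_j(\tau,\cdot)$ vanishes at $m+1$ distinct points. $\square$

**Lemma 2: Shape of risk aversion**

*For every $\tau>0$ the function $h_y(\tau,\cdot)$ has finitely many zeros. There is a finite set $\mathcal E\subset(0,\infty)$ with the following property. If $\tau_0\notin\mathcal E$ and $h_y(\tau_0,y_0)=0$, there are $y_-<y_0<y_+$ such that, for all $\tau$ near $\tau_0$, $h_y(\tau,\cdot)$ has opposite signs at $y_\pm$ and exactly one zero between them.*

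*If $R_U$ is non-increasing, then $h_y>0$ everywhere.*

**Proof:** By Lemma 1, $h_y^k(\tau,\cdot)$ has at most $N$ zeros for large $k$. So the number $Z(\tau)$ of sign changes of the limit $h_y(\tau,\cdot)$ is at most $N$.

For small $s>0$ we have $h_y(s,\cdot)\not\equiv0$. Otherwise $\ln v_y(s,\cdot)$ would be affine along a sequence $s\downarrow0$, and Proposition 2(a) would make $R_U$ constant.

By (6), Lemma 1 applies to $h_y$ from any such time. Thus $h_y(\tau,\cdot)$ has finitely many zeros for every $\tau>0$. Applying the lemma again gives
$$Z(\tau)\le\#\{y:h_y(\tau,y)=0\}\le Z(s),\qquad 0<s<\tau.$$
So $Z$ is non-increasing. Let $\mathcal E$ be its finite set of discontinuities.

Near $\tau_0\notin\mathcal E$ the number of zeros is constant, and every zero is a sign change. Surround the zeros at time $\tau_0$ by disjoint closed intervals. By continuity, each interval contains a zero at nearby times, and hence exactly one.

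If $R_U$ is non-increasing, so are the $R_0^k$. Then $h^k_y\ge0$, so $h_y\ge0$ and $Z\equiv0$. There are thus no zeros. $\square$

In particular, every level set of $R$ has Lebesgue measure zero in the $(\tau,y)$-plane.

### 4.2 Level curves

Near a turning point the level curves of $h$ can have unbounded speed. We bound the speed from one side, which suffices to control their variation. The comparison with a rescaled solution is in the spirit of Bénilan and Crandall (1981). We apply it to the inverse function, for which the discontinuities of $A$ and $B$ lie in the independent variable.

**Lemma 3: Variation of the level curves**

*Every point $(\tau_0,y_0)$ with $\tau_0\in(0,\infty)\setminus\mathcal E$ is interior to a closed rectangle $Q$ with the following property. There is $K<\infty$ such that, for every $c$, the set $Q\cap\{h=c\}$ is contained in the graphs of two continuous functions of $\tau$ whose total variations are at most $K$.*

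**Proof:**

*The inverse equation.* Where $h_y\ne0$, define $\gamma$ locally by $h(\tau,\gamma(\tau,c))=c$. Both $\gamma$ and $\gamma_c=1/h_y$ are continuous. The weak derivatives
$$\gamma_\tau=-h_\tau/h_y,\qquad(1/\gamma_c)_c=h_{yy}/h_y$$
belong to $L^2_{\rm loc}$. These formulae follow by mollifying $h$, since the mollifications and their $y$-derivatives converge locally uniformly and the other derivatives involved converge in $L^2_{\rm loc}$. By (6),
$$\gamma_\tau=-A(c)\,(1/\gamma_c)_c-B(c). \tag{12}$$

Suppose $\tilde\gamma$ solves (12) with $\mu B$ in place of $B$, and $\tilde\gamma_c$ is continuous with the same sign as $\gamma_c$. Then $d=\tilde\gamma-\gamma$ satisfies
$$d_\tau=A(c)\Big(\frac{d_c}{\gamma_c\tilde\gamma_c}\Big)_c-(\mu-1)B(c). \tag{13}$$
In the variable $z=\int dc/A(c)$ this is a locally uniformly parabolic equation in divergence form.

*Points with $h_y\neq0$.* Take $\mu=1$ and $\tilde\gamma(\tau,c)=\gamma(\tau+\varepsilon,c)$. The quotients $d/\varepsilon$ are bounded in $L^2_{\rm loc}$. By (13) and (P1) they are locally uniformly bounded. Thus $\gamma$ is locally Lipschitz in $\tau$, locally uniformly in $c$. This proves the lemma at such points.

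*Turning points.* Let $h_y(\tau_0,y_0)=0$. Replacing $h$ by $-h$ preserves the form of its equation, so we may suppose that $y_0$ is a local maximum. By Lemma 2 there is a rectangle $[\tau_1,\tau_2]\times[y_-,y_+]$ around the point in which $h_y>0$ to the left of a continuous curve $\xi(\tau)$ and $h_y<0$ to its right. Put $m(\tau)=h(\tau,\xi(\tau))$. After shortening the time interval, there is $c_0$ with
$$h(\tau,y_\pm)<c_0<m(\tau),\qquad \tau_1\le\tau\le\tau_2.$$

The function $m$ is strictly decreasing. Indeed, suppose $m(s')\ge m(s)$ for some $s<s'$. Then the maximum of $h$ on $[s,s']\times[y_-,y_+]$ is attained off the bottom and the sides, and $R$ has an extremum there. By (6) and (P2), $R$ is constant on the earlier part of this rectangle, contrary to Lemma 2.

Let $\gamma(\tau,c)\in[\xi(\tau),y_+)$ be the right branch of the inverse. It is continuous for $c_0\le c\le m(\tau)$. Shift time so that $\tau_1=0$, and fix $\tau_3\in(\tau_0,\tau_2)$. For $\mu>1$ close to $1$, put
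$$\tilde\gamma(\tau,c)=\mu^{-1}\gamma(\mu^2\tau,c)\qquad\text{on}\qquad\Omega_\mu=\{0\le\tau\le\tau_3,\ c_0\le c\le m(\mu^2\tau)\}.$$
This function solves (12) with $\mu B$ in place of $B$, so (13) holds for $d=\tilde\gamma-\gamma$.

The function $\gamma$ is bounded, and $\gamma(\cdot,c_0)$ is Lipschitz by the previous case. Hence there is $C_0\ge\sup|B|$, independent of $\mu$, such that $d\le C_0(\mu-1)$ on $\{\tau=0\}$ and on $\{c=c_0\}$. The function
$$F=d-C_0(\mu-1)(1+\tau)$$
is therefore non-positive on these two sides, and it is a weak subsolution of the homogeneous form of (13).

Suppose $F$ has a positive maximum on $\Omega_\mu$, and choose a maximum point with the smallest time. Then $\tau>0$ and $c>c_0$. As $c\uparrow m(\mu^2\tau)$ we have $\tilde\gamma_c\to-\infty$. Meanwhile $\gamma_c$ stays bounded, because $m(\mu^2\tau)<m(\tau)$. So $F(\tau,\cdot)$ is strictly decreasing near its right endpoint, and the maximum point satisfies $c<m(\mu^2\tau)$. Now (P2), applied to $\max F-F$ in a small cylinder, shows that the maximum is also attained earlier. This contradiction proves $F\le0$.

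It follows that
$$\gamma(\mu^2\tau,c)-\gamma(\tau,c)\le C(\mu-1)\qquad\text{on }\Omega_\mu .$$
For $\tau\ge\tau_0/2$ we have $\mu^2\tau-\tau\ge(\mu-1)\tau_0$. Hence there is $K_0$, independent of $c\ge c_0$, such that $\gamma(\tau,c)-K_0\tau$ is non-increasing on the interval
$$\{\tau\in[\tau_0/2,\tau_3]:m(\tau)\ge c\}.$$
The variation of $\gamma(\cdot,c)$ on this interval is at most $y_+-y_-+2K_0\tau_3$. If the interval ends before $\tau_3$, continue the curve as a constant. If it is empty, take any constant curve.

The left branch is treated by reflecting $y$. Finally choose $Q$ inside $[\tau_0/2,\tau_3]\times[y_-,y_+]$ so small that $h>c_0$ on $Q$. $\square$

### 4.3 Proof of Theorem 2

Write $\hat u(t,y)=u^*(R(T-t,y))$ and $\alpha=\sigma'\hat u$. For $Y=\ln X$ the feedback equation is
$$dY=M^1(\hat u(t,Y))\,dt+\alpha(t,Y)'\,dW,\qquad Y(0)=\ln x_0. \tag{14}$$
Its coefficients are bounded and Borel. By Proposition 1, all convex combinations of values of $\alpha$ have length at least some $\delta>0$.

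*Pathwise uniqueness.* We follow the local time method of Le Gall (1983) for coefficients of bounded variation. Such coefficients were first treated by Nakao (1972, 1983).

Let $Y^1,Y^2$ solve (14) with the same Brownian motion on some filtered space. Put $D=Y^1-Y^2$, and let $L^z$ be the local times of $D$, right-continuous in $z$. We first show that, for a continuous deterministic curve $\gamma$ of variation at most $K$ on a compact interval $I\subset[0,T]$,
$$E\int_I\frac{1_{\{Y^2\le\gamma\le Y^1,\ D>0\}}}{D}\,dt\le C(1+K). \tag{15}$$

For $s\in[0,1]$ let $Z^s=Y^2+sD-\gamma$. This is a continuous semimartingale with $\delta^2dt\le d\langle Z^s\rangle\le C\,dt$. Its finite variation part has variation at most $C+K$. Apply the Itô–Tanaka formula to an even convex function with second derivative $\varepsilon^{-1}1_{[-\varepsilon,\varepsilon]}$, whose first derivative is bounded by $1$. This gives
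$$\varepsilon^{-1}E\int_I1_{\{|Z^s|\le\varepsilon\}}\,dt\le C(1+K).$$
If $Y^2\le\gamma\le Y^1$ and $D\ge\varepsilon$, the set of $s\in[0,1]$ with $|Z^s|\le\varepsilon$ has measure at least $\varepsilon/D$. Integrating over $s$ and letting $\varepsilon\downarrow0$ proves (15).

Since $u^*$ is bounded and of bounded variation, there is a finite measure $\nu$ on $J$ with
$$|\sigma'u^*(\theta_2)-\sigma'u^*(\theta_1)|^2\le\nu([\theta_1,\theta_2]),\qquad\theta_1\le\theta_2 .$$
Let $Q$ be a rectangle from Lemma 3, written in the variables $(t,y)$. Suppose both points $(t,Y^i(t))$ lie in $Q$, and $\theta$ lies between the two values $R(T-t,Y^i(t))$. By the intermediate value theorem, one of the two curves for the level $H(\theta)$ then passes between $Y^2(t)$ and $Y^1(t)$. The bound (15) is uniform over all levels, so we may integrate it against $\nu$ and obtain
$$E\int_0^T1_{\{(t,Y^1),(t,Y^2)\in Q,\ D>0\}}\,\frac{d\langle D\rangle}{D}<\infty. \tag{16}$$

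Let $\chi\ge0$ be continuous and supported in $Q$, and put $\chi_t=\chi(t,Y^1(t))\chi(t,Y^2(t))$. By (16) and the occupation formula,
$$\int_0^\infty\frac1z\Big(\int_0^T\chi_t\,dL^z_t\Big)dz<\infty\qquad\text{a.s.}$$
Right-continuity in $z$ gives $\int_0^T\chi_t\,dL^0_t=0$.

The measure $dL^0$ is carried by $\{Y^1=Y^2\}$. Countably many sets $\{\chi>0\}$ cover all points $(t,y)$ with $0\le t<T$ and $T-t\notin\mathcal E$. So $dL^0$ is carried by finitely many times. Since $L^0$ is continuous in time, it vanishes.

By Tanaka's formula, $Y^1\vee Y^2=Y^2+D^+$ also solves (14). Every solution satisfies $E\,v(T-t,Y(t))=v(T,\ln x_0)$ by (9). As $v$ is strictly increasing in $y$, we get $Y^1=Y^1\vee Y^2=Y^2$.

*Existence.* A scalar equation with bounded Borel coefficients and a diffusion coefficient bounded away from zero has a weak solution (Krylov 1980, Theorem 2.6.1). So we can solve (14) weakly with $|\alpha|\,d\bar W$ in place of $\alpha'dW$, where $\bar W$ is a scalar Brownian motion. Put $e=\alpha/|\alpha|$ along the solution, and take an independent $n$-dimensional Brownian motion $\tilde W$. Then
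$$W=\int e\,d\bar W+\int(\mathrm{Id}-ee')\,d\tilde W$$
is a Brownian motion with $\alpha'dW=|\alpha|\,d\bar W$. Thus (14) has a weak solution.

By the Yamada–Watanabe theorem, weak existence and pathwise uniqueness give a strong solution. The control (11) is then admissible and satisfies (8), so it is optimal.

*Uniqueness of the control.* Let $\pi$ be optimal. By (8) it is bounded, and $\pi'\Sigma\pi\ge2\lambda$, with $\lambda$ from the proof of Proposition 2. By Krylov's estimate (1980, Section 2.3), an Itô process with bounded coefficients and uniformly positive variance spends zero time in any Lebesgue null set of the $(t,y)$-plane.

There are countably many ties, and each level set of $R$ is null. Hence $R_V(t,X(t))$ is almost everywhere not a tie, and (8) becomes (11). Pathwise uniqueness gives $\pi=\pi^*$. $\square$

### 4.4 Decreasing risk aversion and step functions

Without a spread, monotone relative risk aversion is known to pass to the value function, see Xia (2011), who credits Borell. In our model this property leads to wealth thresholds.

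**Corollary 1: Thresholds for borrowing**

*Assume (U), (S) and $\rho(0)<\bar b$. Let $R_U$ be non-increasing and not constant. For each $\theta\in(R_U(\infty),R_U(0+))$ and $t<T$, there is exactly one $x_\theta(t)$ with $R_V(t,x_\theta(t))=\theta$, and $x_\theta$ is locally Lipschitz on $[0,T)$. The optimal total stock fraction $\ell^*(R_V(t,x))$ is non-decreasing in wealth. It jumps exactly at those $x_\theta(t)$ for which $\theta$ is a tie.*

**Proof:** By Lemma 2, $h_y>0$, so $R(\tau,\cdot)$ is strictly decreasing. By Proposition 2(a), $\ln v_y(\tau,\cdot)$ and $\ln v_y(0,\cdot)$ have the same asymptotic slopes. Hence $R(\tau,\cdot)$ has the same limits as $R_U$. The Lipschitz property was shown in the proof of Lemma 3, and the rest follows from Proposition 1. $\square$

**Example 1**

Take one stock with $b=12\%$ and $\sigma=20\%$. Let the rate be $5\%$ for $\ell\le1$, $7\%$ for $1<\ell\le1.5$ and $9\%$ for $\ell>1.5$. For $U(x)=\ln x+\frac54x^{4/5}$, relative risk aversion decreases from $1$ to $1/5$. Comparing the parabolas in (4) gives
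$$\ell^*(\theta)=\begin{cases}5/(4\theta),&5/6\le\theta\le1,\\ 3/2,&\theta_c\le\theta\le5/6,\\ 3/(4\theta),&1/5\le\theta<\theta_c,\end{cases}\qquad\theta_c=\frac{11-2\sqrt{10}}{18}\approx0.26 .$$
The tie $\theta_c$ solves $0.145-0.045\,\theta=0.09+0.01125/\theta$.

As wealth grows, the optimal stock fraction rises from $1.25$ to $1.5$ and stays there up to $x_{\theta_c}(t)$. It then jumps to about $2.89$ and rises towards $3.75$. By Theorem 2, this rule can be carried out from observation of the stock price alone, and no other control is optimal.

## 5 Rates Depending on the Composition of the Portfolio

Krekel's general model allows $r$ to depend on the whole vector $u$. For logarithmic and power utility this causes no difficulty, since a constant maximiser of $M^\theta$ is still optimal. For other utility functions it can destroy existence.

Equations with continuous coefficients and no strong solution go back to Barlow (1982), and Wang and Zhang (2017) use such an equation to build a control problem without a strong optimiser. In the following example all data are smooth, and the irregularity arises in the maximisation.

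**Theorem 3: Non-existence of an optimal portfolio**

*Let $n=4$, $\sigma=\mathrm{Id}$, $\bar r>0$, $b=(\bar r+1)\mathbf 1$ and $U(x)=x^{2/3}+x^{3/4}$. There is a $C^\infty$ function $r:\mathbb R^4\to[\bar r,\bar r+1]$, equal to $\bar r$ for $u'\mathbf 1\le1$, such that the supremum in (2) is finite but is not attained for any $T>0$ and $x_0>0$.*

**Proof:** Here $R_U$ decreases from $1/3$ to $1/4$, so we take $J=[1/4,1/3]$.

*A separated family of portfolios.* Complete $e_0=\frac12\mathbf 1$ to an orthonormal basis $e_0,\dots,e_3$. For a binary sequence $\omega=(\omega_k)_{k\ge1}$, set
$$\theta(\omega)=\frac14+\frac1{12}\sum_{k\ge1}\omega_k2^{-k},\qquad z(\omega)=\frac1{10}\sum_{j=1}^3e_j\sum_{i\ge0}\omega_{3i+j}\Big(\frac25\Big)^i,$$
$$u(\omega)=z(\omega)+\sqrt{\theta(\omega)^{-2}-|z(\omega)|^2}\;e_0 .$$
The values $\theta(\omega)$ fill $J$. We have $|u(\omega)|=1/\theta(\omega)\ge3$ and $|z(\omega)|^2\le1/12$. So the compact set $\Gamma$ of all $u(\omega)$ lies in the open set
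$$O=\{u:u'\mathbf 1>\max(2,|u|+1)\}.$$

If two sequences first differ at the index $3i+j$ with $j\in\{1,2,3\}$, their portfolios differ by at least $\frac1{30}(2/5)^i$ in direction $e_j$. Their values of $\theta$ differ by at most $8^{-i}$. Hence
$$|u(\omega)-u(\tilde\omega)|\ge\tfrac1{30}|\theta(\omega)-\theta(\tilde\omega)|^\kappa,\qquad\kappa=\frac{\ln(5/2)}{\ln8}<\frac12. \tag{17}$$

*The interest rate.* Every closed set is the zero set of a smooth function. So there is $\zeta\in C_c^\infty(O)$ with values in $[0,1]$ and $\{\zeta=1\}=\Gamma$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\ell=u'\mathbf 1$, define
$$r(u)=\bar r+1-\psi(\ell)-\frac{\zeta(u)|u|}{\ell-1},$$
where the last term is zero outside $O$. This function is smooth, takes values in $[\bar r,\bar r+1]$ and equals $\bar r$ for $\ell\le1$. Condition (N) holds, because $g(u)=\bar r+\ell$ near $0$. Moreover,
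$$g(u)=\bar r+1+\psi(\ell)(\ell-1)+\zeta(u)|u|.$$

For $\ell\le2$ we have $\zeta=0$ and $\psi(\ell)(\ell-1)\le\min(1,|u|)$. For $\ell>2$ we have $\psi=0$. Therefore
$$M^\theta(u)\le\bar r+1+|u|-\tfrac12\theta|u|^2\le\bar r+1+\frac1{2\theta}.$$
For $\theta\in J$, equality holds throughout exactly when $u\in\Gamma$ and $|u|=1/\theta$. Thus $\mathcal M(\theta)=\{u(\omega):\theta(\omega)=\theta\}$.

*Non-existence.* The value is finite by Theorem 1. Suppose $\pi$ is optimal and let $Y=\ln X$. Both are non-anticipating functionals of $W$. As in the study of noise sensitivity, we apply the same functionals to
$$W^\varepsilon=\cos\varepsilon\,W+\sin\varepsilon\,\tilde W,\qquad0<\varepsilon<1,$$
where $\tilde W$ is an independent copy of $W$. Call the results $\pi^\varepsilon$ and $Y^\varepsilon$. The Wiener chaos expansion shows that $Y^\varepsilon(t)\to Y(t)$ in $L^2$ as $\varepsilon\downarrow0$.

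The difference $D=Y-Y^\varepsilon$ has uniformly bounded coefficients. By Tanaka's formula its local times satisfy $E\,L^z_T\le C$, uniformly in $z$ and $\varepsilon$. Also
$$\frac{d\langle D\rangle}{dt}=\cos\varepsilon\,|\pi-\pi^\varepsilon|^2+(1-\cos\varepsilon)\big(|\pi|^2+|\pi^\varepsilon|^2\big)>0,$$
so $D(t)\ne0$ for almost every $t$.

Choose $K$ with $P(|Y(t)|<K)\ge\frac12$ for $t\le T/2$. By Lemma 2, $h_y$ is bounded below by a positive constant on $[T/2,T]\times[-K,K]$. Since $H$ is Lipschitz on $J$, (8) and (17) give
$$\frac{d\langle D\rangle}{dt}\ge c|D|^{2\kappa}\qquad\text{when }t\le T/2\text{ and }|Y|,|Y^\varepsilon|\le K,$$
with $c>0$ independent of $\varepsilon$. For every $\eta>0$ the occupation formula now yields
$$E\int_0^{T/2}1_{\{|Y|\le K,\ |Y^\varepsilon|\le K,\ |D|\le\eta\}}\,dt\le C\int_{-\eta}^\eta|z|^{-2\kappa}\,dz\le C\eta^{1-2\kappa}.$$
The lower limit of the left side as $\varepsilon\downarrow0$ is at least $T/4$. For small $\eta$ this is a contradiction. $\square$

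## 6 Conclusions

**Optimal control for other utility functions**

Under (U) and (S), the static portfolios which solve the logarithmic and power problems also solve the general problem. The constant risk aversion is replaced by $R_V(t,X(t))$, which is obtained from one scalar parabolic equation, whatever the number of stocks. The resulting control uses no information beyond the stock prices. When risk aversion is not constant it is unique, although the problem need not be concave.

**Closing remarks**

Piecewise monotonicity of $R_U$ is used only to bound the number of turning points in Lemma 2, and we do not claim that it is necessary. Utility functions whose relative risk aversion is unbounded or tends to zero are not covered. Dependence of the rate on the loan alone enters through Proposition 1. Theorem 3 shows that smoothness of the rate cannot replace it.
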